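# The Cost of Hidden Event Arguments in Rely-Guarantee Reasoning: An Iterated-Logarithm Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the π-Core framework of Zhao, Sanán, Zhang and Liu, the arguments of an event are not part of the shared state. We ask how much ghost state an invariant proof needs to make up for this. We consider kernels with a fixed number of cores, finite control, $r\ge1$ shared data registers and at most $k\ge1$ arguments per event. Data come from a type of size $N$ and can only be copied and tested for equality. We prove a gap theorem: either a constant number of ghost bits suffices for every data type, or $\Omega(\log^{(d)}N)$ bits are necessary, where $d=\min(k+r,\,2r+1)$ and $\log^{(d)}$ is the $d$-fold logarithm. It is decidable which case holds. The lower bound survives every sound strengthening of the proof rules for a single core. Two families of safe kernels, with two and three cores, attain the bound whenever $k=1$, $k<r$ or $k\ge 2r$. For the remaining $k$, the depth $d$ is optimal up to an additive 2.

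## 1 Introduction

A concurrent reactive system runs handlers for incoming events, and these events carry arguments such as ports and messages. Zhao et al. [1] extend the rely-guarantee method [2] to such systems. One of their motivations is that arguments stored in the state complicate the rely and guarantee conditions. Their language π-Core therefore makes arguments parameters of events, as does its successor PiCore [3]. Their ARINC 653 study also leaves the argument types abstract, so that one proof covers all configurations.

This design has a price. The assertions of one core cannot mention the arguments held by another. The classical remedy is to add auxiliary, or *ghost*, variables [4]. Copying the arguments into ghost variables costs $\Theta(\log N)$ bits for a type of size $N$, and it puts the arguments back into the state. One may hope that better rules for events, perhaps with a few ghost flags, would avoid this.

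Earlier work on ghost state has other aims. The completeness theorem for rely-guarantee reasoning [5] does not bound its size. The power of proofs without ghost state is described in [6, 7], and Hoenicke et al. [8] grade proofs by the number of threads that an assertion mentions. Recent tools synthesise compact ghost state [9] or exploit bounded ghost variables when checking proofs [10]. We know of no earlier result on how slowly the necessary ghost state can grow with the data type.

In this paper, we study that question for kernels that only copy and compare their data. Such a kernel has a fixed number of cores, finite control, $r$ data registers and at most $k$ arguments per event. The contributions are as follows.

1. We prove that the number of ghost bits needed is either bounded or $\Omega(\log^{(d)}N)$, where $d=\min(k+r,2r+1)$. In particular, arguments beyond the first $r+1$ do not lower the threshold. The bound holds even if every valid specification of a single core is taken as an axiom. (Section 3)
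2. We show that the bounded case is decidable. In that case one finite ghost code, using only a linear order on the data, works for all types. (Section 3)
3. For each $r$ we construct a safe two-core kernel, with $k=2r$, that needs $(1+o(1))\log^{(2r)}N$ ghost values. It attains the bound for $k\ge2r$. (Section 4.2)
4. For $k=1$ and for $k<r$ we construct a safe three-core kernel that needs $\Theta(\log^{(k+r)}N)$ ghost bits. Thus single-argument events already produce every depth of iteration from two upwards. (Section 4.3)

Several tools are borrowed. The use of Ramsey's theorem to make an algorithm order-invariant is familiar from Yao [11] and Naor and Stockmeyer [12]. Klin et al. [13] obtain order-invariant solutions of constraint systems over abstract data. Section 4.2 rests on shift graphs [14] and arc colourings [15]; see [16] for more general graphs whose chromatic numbers are iterated logarithms. Section 4.3 adapts the stepping-up method of Erdős and Hajnal (see [17]).

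## 2 Kernels over an Abstract Type

This section fixes a fragment of π-Core and the cost measure. Logarithms are binary. We write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Implicit constants may depend on the kernel.

### 2.1 Abstract Syntax

Let $D$ be a nonempty set of data and let $r,k\ge1$. A *state* is $s=(q,u_1,\dots,u_r)$, where $q$ ranges over a fixed finite set and each register $u_i$ holds an element of $D$ or $\mathit{nil}$. In the initial state $s_0$ all registers are $\mathit{nil}$. An event has a tuple $a$ of at most $k$ arguments from $D$.

A *term* is a register, an argument or $\mathit{nil}$. A *test* $\varphi$ is a Boolean combination of equalities between terms and of comparisons of $q$ with constants. Commands, programs and events are

$$c ::= \mathbf{Await}\ \varphi\ (\mathbf{Basic}\ f),\qquad P ::= c \mid P;;P \mid \mathbf{Cond}\ \varphi\ P\ P \mid \mathbf{While}\ \varphi\ P,$$

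$$\mathbf{EVENT}\ e[a]\ \mathbf{WHEN}\ \varphi\ \mathbf{THEN}\ P\ \mathbf{END}.$$

Here $f$ simultaneously assigns a constant to $q$ and terms to the registers, possibly after a case distinction on tests.

A *kernel* consists of finitely many cores, finitely many events for each core, and a test $I$ on states with $s_0\in I$. It is *safe* if $I$ is an invariant for every $D$. Core $\kappa$ runs the event set $\mathcal{PS}(\kappa)$ of all instances of its events. As in the case studies of [1], this set may be infinite.

### 2.2 Operational Semantics

The *local state* $l$ of a core is either $\mathit{idle}$ or $(p,a)$, where $p$ is the position in front of a command, conditional or loop. Positions of different cores are distinct. Each action transition of π-Core is one *move* $(s,l)\to(s',l')$.

- A *command move* executes a command atomically, provided its test holds.
- A *silent move* triggers an event whose guard holds, or evaluates the test of a conditional or loop. It leaves $s$ unchanged.

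The last move of an event returns the core to $\mathit{idle}$. We omit the event context of [1], since neither programs nor assertions can read it.

Suppose that $D$ is linearly ordered. The *type* of a tuple of states and local states records its non-data components, the places of $\mathit{nil}$, and the relations $<,=,>$ among its data. The syntax gives the following property, uniformly in $D$.

**(T)** Being a move, and lying in $I$, depend only on types. In front of a command, the type of $(s,l)$ determines whether the command is enabled. It also determines the type of $(s,l,s',l')$, and all data of $(s',l')$ occur in $(s,l)$.

### 2.3 Ghost Code

**Definition 1.** A *ghost code* over $D$ consists of a set $W$, an initial value $\omega_0\in W$, and an arbitrary function $h_c(s,a,\omega)\in W$ for each command occurrence $c$. In the instrumented kernel, $c$ also performs $\omega:=h_c(s,a,\omega)$ in the same atomic step.

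We write $z=(s,\omega)$ and $z_0=(s_0,\omega_0)$, and read $I$ as a set of such extended states.

We use the proof rules of [1, Fig. 3] and two results about them. The *soundness theorem* says that derivable specifications $\langle pre,R,G,pst\rangle$ are valid. Validity requires that, in every computation starting in $pre$ whose environment steps lie in $R$, every action step lies in $G$. The *invariant theorem* concludes that $I$ is an invariant from three premises:

- $\vdash\mathcal{PS}\ \mathbf{sat}\ \langle Init,\emptyset,\mathit{UNIV},\mathit{UNIV}\rangle$;
- $Init\subseteq I$;
- $I$ is stable under the guarantee that the derivation gives to each event.

**Definition 2.** A ghost code is *adequate* if these premises can be met for the instrumented kernel with $Init=\{z_0\}$. Let $\gamma(D)$ be the least $|W|$ of a finite adequate code, or $\infty$ if there is none. For $|D|=N$ we write $\gamma(N)$, and call $\beta(N)=\log\gamma(N)$ the number of *ghost bits*.

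## 3 The Gap Theorem

**Theorem 1 (Gap).** *Consider a kernel as in Section 2.1, with $r$ registers and at most $k$ arguments per event. Let $d=\min(k+r,2r+1)$. Exactly one of the following holds, and it is decidable which.*

1. *There is a constant $g$ with $\gamma(D)\le g$ for every $D$, finite or infinite.*
2. *$\beta(N)=\Omega(\log^{(d)}N)$, and $\gamma(D)=\infty$ for every infinite $D$.*

We first characterise adequacy. We then identify the bounded case and prove two lower bounds for all other kernels.

### 3.1 Provability as a Least Fixed Point

Fix a ghost code. The *facts* of the cores form the least family of sets $F_\kappa$ closed under the rules below. Here $G_\lambda$ is the set of pairs $(z,z')$ such that core $\lambda$ has a command move $(z,l)\to(z',l')$ with $(z,l)\in F_\lambda$.

- **(F1)** $(z_0,\mathit{idle})\in F_\kappa$.
- **(F2)** If $(z,l)\in F_\kappa$ and $\kappa$ has a move $(z,l)\to(z',l')$, then $(z',l')\in F_\kappa$.
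- **(F3)** If $(z,l)\in F_\kappa$ and $(z,z')\in G_\lambda$ with $\lambda\ne\kappa$, then $(z',l)\in F_\kappa$.

This is the thread-modular fixed point of [6, 7]. The next lemma transfers its standard characterisation to π-Core.

**Lemma 1.** *The following are equivalent.*

- *(a) The code is adequate.*
- *(b) Each $\mathcal{PS}(\kappa)$ has a valid specification $\langle pre_\kappa,R_\kappa,G'_\kappa,pst_\kappa\rangle$ such that $z_0\in pre_\kappa$, $I$ is stable under $G'_\kappa$, and $G'_\lambda\subseteq R_\kappa$ for $\lambda\neq\kappa$.*
- *(c) The state of every fact lies in $I$.*

*Proof.* (a)⇒(b). Take the conclusion of the EvtSet rule for core $\kappa$. Shrink its guarantee to the union of the identity and the guarantees of the events. The premises of EvtSet remain true, and $I$ is stable under this union. The premises of Conseq and Par give the other two conditions. Soundness gives validity.

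(b)⇒(c). We show by induction that each fact of $\kappa$ has its state in $I$ and ends a computation of $\mathcal{PS}(\kappa)$ from $z_0$ with environment steps in $R_\kappa$. This is clear for (F1). By validity, a move of any core $\lambda$ from such a fact lies in $G'_\lambda$, so it preserves $I$. In (F2) the move extends the computation by an action. In (F3) it extends it by an environment step in $G'_\lambda\subseteq R_\kappa$.

(c)⇒(a). Give core $\kappa$ and all its events the guarantee $G_\kappa\cup Id$ and the rely $Id\cup\bigcup_{\lambda\ne\kappa}G_\lambda$. Annotate each local state $l$ with $[l]=\{z:(z,l)\in F_\kappa\}$. These sets are stable under the rely by (F3).

By structural induction, each subprogram is derivable with the annotations of its entry and exit as pre- and post-condition. For commands, (F2) and the definition of $G_\kappa$ give the premises of Basic and Await. For Seq, Cond and While, the required inclusions come from (F2) and are applied through Conseq.

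Now apply BasicEvt and EvtSet with $[\mathit{idle}]$ as every pre- and post-condition, and then Par. Every pair in $G_\kappa$ ends in the state of a fact, so $I$ is stable under the guarantees. ∎

Condition (b) mentions no proof rule. Our lower bounds therefore hold for all sound rules for programs, events and event systems, as long as the form of specifications and their parallel composition are kept.

### 3.2 The Bounded Case

The *letter* of a command move from $(s,l)$ is the type of $(s,l)$. It identifies the command and the core. The set $\Sigma$ of letters is finite.

**Definition 3.** The *trace code* over $D=\mathbb Q$ has $W=\Sigma^*$. It starts with the empty word, and each command move appends its letter. A kernel is *tame* if the trace code is adequate.

**Lemma 2.** *Tameness is decidable. A tame kernel has one finite ghost code, with updates depending only on the letter and the ghost value, that is adequate over every linearly ordered $D$.*

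*Proof.* For $\theta\in\Sigma^*$, let $F(\theta)$ be the family of sets $\{(s,l):((s,\theta),l)\in F_\kappa\}$ under the trace code. The rules are invariant under order automorphisms of $\mathbb Q$, and these act transitively on each type. So each of these sets is a union of types, and $W=\{F(\theta):\theta\in\Sigma^*\}$ is finite.

The family $F(\theta\sigma)$ depends only on $F(\theta)$ and $\sigma$. It is obtained by applying (F2) and (F3) with the command moves of letter $\sigma$, and closing under silent moves. A rule instance contains boundedly many data, so this operation can be computed on types. The same holds for the family of the empty word. We can therefore compute $W$ and check whether all its states lie in $I$.

Suppose they do. Use $W$ as the ghost set, starting from the family of the empty word and updating $F(\theta)$ to $F(\theta\sigma)$ on letter $\sigma$. Over any linear order, consider the pairs $((s,\omega),l)$ such that the type of $(s,l)$ belongs to the $\kappa$-component of $\omega$. They are closed under (F1)–(F3), because the data of any rule instance embed into $\mathbb Q$. Hence they include all facts, and Lemma 1 applies. ∎

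### 3.3 Lower Bounds

Now let the kernel be non-tame. Under the trace code there is a list of facts $f_1,\dots,f_J$, each initial or derived from earlier ones, such that the state of $f_J$ lies outside $I$. For (F3), the earlier facts include the one from which the other core moves.

Let $\sigma_1\cdots\sigma_L$ be the ghost value of $f_J$. We have $L\ge1$ since $s_0\in I$. Keep only the facts used to derive $f_J$. Their ghost values are prefixes of this word, and we call the length of the prefix the *time* of the fact. We may assume that the list is sorted by time. The list depends only on the kernel.

We use the Erdős–Rado bound [18] in the following weakened form.

> For $j\ge2$ and any $m$ there is $C$ such that every colouring, with $\nu$ colours, of the $j$-subsets of a set of size at least $\exp_{j-1}(C\nu^2)$ is constant on the $j$-subsets of some $m$-set.

Order $D$ linearly. For a $j$-set $Y\subseteq D$ and a type $\tau$ with at most $j$ distinct data, let $\tau[Y]$ be the tuple of type $\tau$ built from the smallest elements of $Y$. To *trim* a homogeneous set is to delete its $j$ largest elements. Every tuple of type $\tau$ over the trimmed set equals $\tau[Y]$ for some $j$-subset $Y$ of the original set, as we can pad with deleted elements.

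The first bound makes the ghost updates order-invariant along the one word $\sigma_1\cdots\sigma_L$.

**Lemma 3.** *If a non-tame kernel has an adequate code over $D$ with $g<\infty$ values, then $|D|<\exp_{k+r-1}(Cg^{2L})$, where $C$ depends only on the kernel.*

*Proof.* A letter has at most $k+r$ distinct data. For a $(k+r)$-set $Y$, put $\omega_0(Y)=\omega_0$. Let $\omega_t(Y)$ be the ghost value after the command move from $\sigma_t[Y]$ with ghost value $\omega_{t-1}(Y)$. Colour $Y$ by $(\omega_1(Y),\dots,\omega_L(Y))$. There are at most $g^L$ colours.

If the bound fails for large enough $C$, there is a trimmed homogeneous set $X$ with as many elements as there are rationals in $f_1,\dots,f_J$. Let $(\omega_1,\dots,\omega_L)$ be its colour. Every command move over $X$ with letter $\sigma_t$ turns $\omega_{t-1}$ into $\omega_t$.

Map the rationals of the list into $X$, preserving order, and replace the ghost value at time $t$ by $\omega_t$. By (T), every rule application remains correct. So the given code has a fact outside $I$, contradicting Lemma 1. ∎

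The second bound has a height independent of $k$. It makes only the guarantees order-invariant. Ghost updates may then still depend on the arguments in an irregular way, so we rebuild the derivation one fact at a time.

**Lemma 4.** *If a non-tame kernel has an adequate code over $D$ with $g<\infty$ values, then $|D|<\exp_{2r}(Cg^2)$, where $C$ depends only on the kernel.*

*Proof.* Let $G_\kappa$ be the relations of Section 3.1 for the given code. Colour a $2r$-set $Y$ by the set of all $(\kappa,\rho,\omega,\omega')$ such that $\rho$ is a type of a pair of states and

$$((s,\omega),(s',\omega'))\in G_\kappa\quad\text{for }(s,s')=\rho[Y].$$

There are $2^{O(g^2)}$ colours. Put $M=(k+1)^J$. If the bound fails for large enough $C$, there is a trimmed homogeneous set $X$ of size $M-1$. It has the following property.

**(∗)** For states $s,s'$ over $X$, whether $((s,\omega),(s',\omega'))\in G_\kappa$ depends only on $\kappa$, $\omega$, $\omega'$ and the type of $(s,s')$.

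Identify $X$ in order with $\{1,\dots,M-1\}$. Call a tuple over $X$ *$\Delta$-spread* if its distinct data, together with $0$ and $M$, are pairwise at distance at least $\Delta$. A gap of length $(k+1)\Delta$ has room for $k$ further points at spacing $\Delta$. This gives an extension property.

**(∗∗)** Let $\hat x$ be $(k+1)\Delta$-spread and of the same type as a tuple $x$ over $\mathbb Q$. If $y$ has at most $k$ data outside $x$, then some $(\hat x,\hat y)$ is $\Delta$-spread and has the type of $(x,y)$.

We now choose ghost values $\omega_1,\dots,\omega_L$ and a *copy* of each $f_j$, by induction on $j$. Suppose $f_j$ belongs to core $\kappa$, has time $t$, and has state and local state $(s,l)$. A copy is a $(k+1)^{J-j}$-spread pair $(\hat s,\hat l)$ of the same type such that $((\hat s,\omega_t),\hat l)$ is a fact of $\kappa$ under the given code.

The value $\omega_t$, for $t\ge1$, is chosen on reaching the first fact of time $t$. That fact is derived using a command move from an earlier fact of time $t-1$ and type $\sigma_t$. Execute the command from the copy of that earlier fact. Call this the *reference move* of time $t$, and let $\omega_t$ be the resulting ghost value.

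There are four cases for $f_j$.

- *Rule (F1).* The fact has no data and serves as its own copy.
- *Rule (F2), with a silent move $(s,l)\to(s,l')$.* At most $k$ data of $l'$ are new. Extend the copy of $(s,l)$ by (∗∗). By (T), the result is a silent move, and its target is a copy.
- *Rule (F2), with a command move.* By (T), the letter $\sigma_t$ determines the type of the target. The target of the reference move therefore has the right type. Its data all occur in an earlier copy, so it is sufficiently spread.
- *Rule (F3), from $(s,l)$ to $(s',l)$ by a move of $\lambda\ne\kappa$.* At most $k$ data of $s'$ lie outside $s$. By (∗∗), extend the copy $(\hat s,\hat l)$ to $(\hat s,\hat l,\hat s')$ with the type of $(s,l,s')$. Then $(\hat s,\hat s')$ has the same type as the state pair of the reference move. By (∗), $((\hat s,\omega_{t-1}),(\hat s',\omega_t))\in G_\lambda$. So $(\hat s',\hat l)$ is a copy by (F3).

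The copy of $f_J$ has its state outside $I$, contradicting Lemma 1. ∎

*Proof of Theorem 1.* Every set can be linearly ordered, so a tame kernel falls under case 1 by Lemma 2. For a non-tame kernel, Lemma 3 excludes finite adequate codes over infinite $D$. Lemmas 3 and 4 also give

$$\beta(N)\ge\tfrac1{2L}\log^{(k+r)}N-O(1),\qquad \beta(N)\ge\tfrac12\log^{(2r+1)}N-O(1).$$

This is case 2. The cases exclude each other, and tameness is decidable. ∎

## 4 Case Studies

We now construct kernels that meet the threshold of Theorem 1.

**Theorem 2 (Optimality).** *Let $r\ge1$.*

- *(a) There is a safe two-core kernel with $r$ registers and at most $2r$ arguments per event such that $\gamma(N)=(1+o(1))\log^{(2r)}N$. Hence $\beta(N)=\log^{(2r+1)}N+o(1)$.*
- *(b) If $k=1$ or $1\le k<r$, there is a safe three-core kernel with $r$ registers and at most $k$ arguments per event such that $\beta(N)=\Theta(\log^{(k+r)}N)$.*

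It suffices to prove the estimates. Safety follows from them, since a run violating $I$ would use finitely many data and would give $\gamma(N)=\infty$ for all large $N$.

### 4.1 Scripts

Both kernels are *scripts*. A script is a list of commands $c_1,\dots,c_T$, partitioned into events. Initially $q=0$. Besides its stated test and assignment, $c_t$ waits for $q=t-1$ and sets $q:=t$. Each event has guard *True* and runs its commands in list order. Of two events on the same core, one has all its commands before those of the other. The invariant $I$ is $q\neq T$.

Fix a ghost code. Let $E_t$ be the set of pairs $(z,z')$ obtained by executing $c_t$ from a fact. By Lemma 1, the code is adequate exactly when $E_T=\emptyset$.

**Definition 4.** Let $e$ be the event containing $c_t$. A *$t$-chain* is a sequence $z_0,\dots,z_t$ from the initial state, together with arguments $a$ for $e$, such that:

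- $(z_{j-1},z_j)\in E_j$ for $1\le j<t$;
- for each $j\le t$ with $c_j$ in $e$, executing $c_j$ with arguments $a$ takes $z_{j-1}$ to $z_j$.

Thus $e$ keeps its own arguments along a chain, while other events may appear to change theirs from step to step.

**Lemma 5.** *$E_t$ is the set of last steps of $t$-chains.*

*Proof.* A fact of $\kappa$ is reached from $(z_0,\mathit{idle})$ by moves of $\kappa$ from facts and by steps in the relations $G_\lambda$ of other cores. Each command raises $q$ by one. So a sequence leading to an execution of $c_t$ contains one step of each $E_j$ with $j<t$, in order. The steps of $e$ were made since the last trigger on $\kappa$, and hence with the same arguments. This gives a chain.

Conversely, take a $t$-chain. Let $c_i$ be the last command of the same core that precedes $e$, with $i=0$ if there is none. Then $(z_i,\mathit{idle})$ is a fact, either by (F1) or because $c_i$ ends its event and $(z_{i-1},z_i)\in E_i$. Trigger $e[a]$. Each later step belongs to $e$ or to another core, so (F2) and (F3) let us follow the rest of the chain. ∎

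### 4.2 A Channel with Two Different Messages

Call a tuple a *walk* if no two neighbouring entries are equal. For a walk $x=(x_0,\dots,x_{2r})$, put

$$x^-=(x_0,\dots,x_{2r-1}),\qquad x^+=(x_1,\dots,x_{2r}).$$

These two messages always differ. In our kernel a sender transmits both, half a message at a time. The receiver raises an error if both equal its own argument.

Core 1 runs $\mathit{seed}[v]$ and $\mathit{send}[a]$, and core 2 runs $\mathit{recv}[b]$. Here $a,b\in D^{2r}$ have halves $a',a''$ and $b',b''$, and $u$ is the tuple of registers.

| $t$ | event | test | assignment |
|---|---|---|---|
| 1 | seed | | $u_1:=v$ |
| 2 | send | $(u_1,a_1,\dots,a_{2r})$ is a walk | $u:=(u_1,a_1,\dots,a_{r-1})$ |
| 3 | recv | $u=b'$ | |
| 4 | send | | $u:=(a_r,\dots,a_{2r-1})$ |
| 5 | recv | $u=b''$ | $u:=(\mathit{nil},\dots,\mathit{nil})$ |
| 6 | send | | $u:=a'$ |
| 7 | recv | $u=b'$ | |
| 8 | send | | $u:=a''$ |
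| 9 | recv | $u=b''$ | |

For $|D|=N\ge2$, let $A_j$ be the digraph whose vertices are the walks with $j+1$ entries. It has an arc $x\to y$ if $x\ne y$ and the last $j$ entries of $x$ are the first $j$ entries of $y$. Write $\chi$ for chromatic number.

**Lemma 6.** *For this kernel, $\gamma(N)=\chi(A_{2r})$.*

*Proof.* Take a proper colouring of $A_{2r}$. Let command 2 store the colour of $(u_1,a_1,\dots,a_{2r})$, and let no other command change the ghost value. Commands 3 and 7 leave the registers unchanged.

By Lemma 5, a step of $E_4$ with ghost value $\omega$ goes from the first to the second half of $y^-$, for some walk $y$ of colour $\omega$. Likewise a step of $E_8$ goes from the first to the second half of $x^+$, for some walk $x$ of colour $\omega$. In a 9-chain, both steps go from $b'$ to $b''$ and have the same ghost value. Then $x^+=b=y^-$ gives a monochromatic arc. So $E_9=\emptyset$.

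Conversely, take an adequate code. For a walk $x$, run commands 1–5 with $v=x_0$, $a=x^+$ and $b=x^-$. Colour $x$ by the resulting ghost value. By (F1)–(F3), both cores are in facts throughout this run.

Suppose that $x^+=y^-$ and that $x,y$ have the same colour. The two runs end in the same extended state. At that state, the sender with $a=x^+$ and the receiver with $b=y^-$ are both facts. Since $a=b$, commands 6–9 can be executed from there. Rules (F2) and (F3) then give a fact with $q=9$, a contradiction. So the colouring is proper. ∎

*Proof of Theorem 2(a).* We have $\chi(A_0)=N$. The vertices of $A_{j+1}$ are the arcs of $A_j$, and two of them are adjacent when they are consecutive. The arc-colouring inequalities [15] state that

$$\log\chi(A_j)\le\chi(A_{j+1})\le\min\Big\{g:\binom g{\lfloor g/2\rfloor}\ge\chi(A_j)\Big\}.$$

For the first, colour each vertex by the set of colours of its outgoing arcs. For the second, represent vertex colours by distinct $\lfloor g/2\rfloor$-subsets of a $g$-set, and give $x\to y$ an element that lies in the subset of $x$ but not in that of $y$. Both bounds are $(1+o(1))\log\chi(A_j)$. Iterating $2r$ times and applying Lemma 6 proves the claim. ∎

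For example, take $r=1$ and $N=2^{64}$. Then $64\le\chi(A_1)\le68$ and $6\le\chi(A_2)\le8$. So three Boolean ghost variables are necessary and sufficient for 64-bit data. No finite number suffices for unbounded integers.

### 4.3 A Relay with Few Arguments

The receiver above stores a whole message. An event with one argument cannot do so, and we use a series of local comparisons instead. We first construct a colouring that defeats such a series.

**Definition 5.** Two injective $n$-tuples $x,y$ form an *$i$-shift*, where $1\le i<n$, if $x_{i+1}=y_i$ and $x_j=y_j$ for all $j\notin\{i,i+1\}$. A set of tuples is *good* if, for some $i$, it contains no $i$-shift.

**Lemma 7.** *For fixed $n\ge2$, the injective $n$-tuples over $\{0,\dots,N-1\}$ can be partitioned into $O(\log^{(n-1)}N)$ good sets.*

*Proof.* First split the tuples by order type. In an $i$-shift $(x,y)$ within one order type, for $j\notin\{i,i+1\}$,

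$$x_i<x_j\iff y_i<y_j\iff x_{i+1}<x_j.$$

So no entry of $x$ lies between $x_i$ and $x_{i+1}$. A non-monotone tuple violates this for some $i$, next to any turning point. Hence non-monotone order types are good. Reversing all tuples preserves goodness, so it remains to treat increasing tuples.

Let $\delta(a,b)$ be the most significant bit position at which $a$ and $b$ differ. For $a<b<c$,

$$\delta(a,b)\ne\delta(b,c),\qquad \delta(a,c)=\max(\delta(a,b),\delta(b,c)).\tag{1}$$

For $n=2$, split by $\delta(x_1,x_2)$. By (1), no class contains a 1-shift. For $n\ge3$, put $\delta_j=\delta(x_j,x_{j+1})$ and $\delta(x)=(\delta_1,\dots,\delta_{n-1})$. By induction, take a partition of the injective $(n-1)$-tuples of bit positions into $O(\log^{(n-1)}N)$ good sets.

*Case 1: $\delta(x)$ is increasing.* Classify $x$ by the class of $\delta(x)$. By (1), $\delta_j=\delta(x_1,x_{j+1})$. An $(i+1)$-shift with $i\ge1$ keeps the first entry fixed, so $\delta$ maps it to an $i$-shift. These classes are therefore good.

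*Case 2: $\delta(x)$ is decreasing.* Classify in the same way, using separate classes. Now $\delta_j=\delta(x_j,x_n)$. An $i$-shift with $i\le n-2$ keeps the last entry fixed, so $\delta$ maps it to an $i$-shift. These classes are good too.

*Case 3: $\delta(x)$ is not monotone.* Classify $x$ by the order type of $\delta(x)$, which gives $O(1)$ classes. By (1), some interior $\delta_t$ is a strict local maximum or minimum. At a minimum, (1) applied to $x_{t-1},x_{t+1},x_{t+2}$ shows that $\delta_{t-1}\ne\delta_{t+1}$. In each subcase we exclude one shift, displaying only positions $t-1,\dots,t+2$.

- *$\delta_t$ is a local maximum.* A $t$-shift $(p,a,b,p')$, $(p,b,c,p')$ would give
 $$\delta(a,b)>\delta(b,p')\ge\delta(b,c)>\delta(p,b)\ge\delta(a,b).$$
- *$\delta_{t-1}>\delta_{t+1}>\delta_t$.* A $(t-1)$-shift $(a,b,p,p')$, $(b,c,p,p')$ would give
 $$\delta(b,c)>\delta(p,p')>\delta(b,p)\ge\delta(b,c).$$
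- *$\delta_{t+1}>\delta_{t-1}>\delta_t$.* A $(t+1)$-shift $(p,p',a,b)$, $(p,p',b,c)$ would give
 $$\delta(a,b)>\delta(p,p')>\delta(p',b)\ge\delta(a,b).$$

All three are contradictions, so these classes are good. ∎

**The kernel.** Assume $k=1$ or $k<r$, and put $n=k+r$. A *hole* is a $k$-subset $H$ of $\{1,\dots,n\}$. For $x\in D^n$, let $x_H$ and $x_{-H}$ be its subtuples inside and outside $H$. The kernel maintains a tuple $x$ by keeping $x_{-H}$ in the registers and $x_H$ in the arguments of a *carrier* event. The current hole is fixed by the position in the script. We use three blocks.

*Start.* First, $r$ one-command events write their single arguments into $u_1,\dots,u_r$. Then the first command of the first carrier tests that its $k$ arguments and the registers are pairwise distinct. The hole is $\{1,\dots,k\}$.

*Exchange $H\to H'$.* Here $H'$ is disjoint from the current hole $H$. The block has two commands.

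1. The first command of a new carrier tests that its arguments equal the registers holding the positions $H'$.
2. The last command of the old carrier, called a *write*, assembles $x$ from its arguments and the registers, and sets $u:=x_{-H'}$.

Any hole can be reached from any other by exchanges. For $k=1$, distinct holes are disjoint. For $k<r$, two holes that differ in one element leave $r-1\ge k$ positions free, so some hole is disjoint from both.

*Check $i$.* If $k=1$, let $H=\{i+1\}$ and $H'=\{i\}$. If $k\ge2$, choose disjoint holes $H\supseteq\{i,i+1\}$ and $H'$.

1. Move the hole to $H'$ by exchanges.
2. A new *witness* event, with arguments $(b_j)_{j\in H}$, tests that they equal the registers holding the positions $H$.
3. Perform the exchanges $H'\to H$ and $H\to H'$. If $k=1$, also perform a third, $H'\to H$.
4. The witness tests that the register holding position $i$ equals $b_{i+1}$, and that the register holding position $j$ equals $b_j$ for every $j\in H\setminus\{i,i+1\}$.

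The script is Start, followed by Check $1$, …, Check $n-1$. Carriers alternate between cores 1 and 2, and all other events run on core 3. In a real run $x$ never changes, so Check 1 already blocks. The later checks are unreachable code, whose role is to make a cheaper proof possible.

*Proof of Theorem 2(b).* **Upper bound.** Take the partition of Lemma 7. Let the first command of the first carrier store the class of the tuple it sees. No other command changes the ghost value.

We claim that if $c_t$ is the write of an exchange $H\to H'$, then each step in $E_t$ changes the registers from $x_{-H}$ to $x_{-H'}$, for some $x$ in the class named by its ghost value.

Argue by induction on $t$. Take a $t$-chain, and let $x$ be the tuple assembled by $c_t$. After Start, only writes change the registers. If the writer is the first carrier, its first command saw the same $x$ and stored its class. Otherwise its first command is immediately followed by the previous write, which by induction comes from a tuple $y$ of the stored class. The test in that first command gives $x_H=y_H$, and the previous write gives $x_{-H}=y_{-H}$. So $x=y$, proving the claim.

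Now take a chain for the last command of Check $i$. Let $x$ and $y$ be the tuples of the first and last writes in part 3 of that block. Both lie in the stored class, and part 2 gives $b=x_H$.

If $k\ge2$, then $x$ and $y$ agree outside $H$. If $k=1$, the tuple of the middle write agrees with $x$ outside position $i+1$ and with $y$ outside position $i$. In both cases, the test in part 4 makes $(x,y)$ an $i$-shift.

By Lemma 5, every step of the last command of Check $i$ thus has a ghost value whose class contains an $i$-shift. A $T$-chain contains such a step for every $i$, all with one ghost value. This contradicts goodness. Hence $E_T=\emptyset$, and $\beta(N)\le\log^{(n)}N+O(1)$.

**Lower bound.** By Lemma 3, it suffices to show that the kernel is not tame. Work with the trace code over $\mathbb Q$.

For each increasing $y\in\mathbb Q^n$, define an execution $\mu_t(y)$ of $c_t$ by taking all data from $y$. Start loads the last $r$ entries of $y$. Afterwards the registers hold the entries of $y$ outside the current hole, and each carrier or witness has its own positions of $y$ as arguments.

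We make one exception. For the last command of Check $i$, choose $v<y_i$, with $v>y_{i-1}$ if $i>1$, and put

$$x=(y_1,\dots,y_{i-1},\,v,\,y_i,\,y_{i+2},\dots,y_n).$$

In this command the witness has arguments $x_H$, so its test succeeds.

All these executions are enabled, and the letter $\sigma_t$ of $\mu_t(y)$ does not depend on $y$. Let $\mu_t(y)$ start with ghost value $\sigma_1\cdots\sigma_{t-1}$. We show by induction on $t$ that its step lies in $E_t$ for every increasing $y$.

If $c_t$ does not end a Check block, then $\mu_1(y),\dots,\mu_t(y)$ form a $t$-chain.

If $c_t$ ends Check $i$, use $\mu_j(x)$ up to and including the first write in part 3. For $k\ge2$, continue with $\mu_j(y)$. For $k=1$, use $\mu_j(x')$ during the second exchange, where $x'$ is $y$ with $y_i$ replaced by $v$, and then continue with $\mu_j(y)$. At each switch the two tuples agree outside the current hole, so the states match. The witness has arguments $x_H$ in both its commands. Hence this is a $t$-chain.

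Lemma 5 completes the induction. So $E_T\ne\emptyset$, and the kernel is not tame. ∎

## 5 Discussion and Conclusion

The table summarises the slowest unbounded growth of the number of ghost bits, up to constant factors.

| Arguments per event | Lower bound (Theorem 1) | Example (Theorem 2) |
|---|---|---|
| $k=1$ or $k<r$ | $\log^{(k+r)}N$ | $\log^{(k+r)}N$ |
| $k=r\ge2$ | $\log^{(2r)}N$ | $\log^{(2r-1)}N$ |
| $r<k<2r$ | $\log^{(2r+1)}N$ | $\log^{(2r-1)}N$ |
| $k\ge2r$ | $\log^{(2r+1)}N$ | $\log^{(2r+1)}N$ |

The middle rows use the relay with $r-1$ arguments. We have not determined the exact depth in these two rows.

The results limit what can be gained by improving the rules of [1] for events. Already with one register and single-argument events, some safe kernel has no proof over an infinite type with finite ghost state, whatever sound rules are used for the individual cores. For the kernels of Section 2.1, Lemma 2 decides whether this happens, and constructs finite ghost code when it does not.

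Theorem 1 assumes a fixed number of cores and registers, with equality as the only test on data. It does not cover the arithmetic, lists and configuration maps in the case studies of [1]. Whether a gap persists for kernels with message queues remains open. The proofs here have not been mechanised.

## References

1. Zhao Y, Sanán D, Zhang F, Liu Y. An event-based compositional reasoning approach for concurrent reactive systems. arXiv:1810.07855, 2018.
2. Jones C B. Tentative steps toward a development method for interfering programs. ACM Trans Program Lang Syst, 1983, 5: 596–619.
3. Zhao Y, Sanán D. Rely-guarantee reasoning about concurrent reactive systems: the PiCore framework, languages integration and applications. arXiv:2309.09148, 2023.
4. Owicki S, Gries D. An axiomatic proof technique for parallel programs I. Acta Inform, 1976, 6: 319–340.
5. Xu Q, de Roever W P, He J. The rely-guarantee method for verifying shared variable concurrent programs. Formal Aspects Comput, 1997, 9: 149–174.
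6. Flanagan C, Qadeer S. Thread-modular model checking. In: Proceedings of SPIN, 2003.
7. Malkis A, Podelski A, Rybalchenko A. Thread-modular verification is Cartesian abstract interpretation. In: Proceedings of ICTAC, 2006.
8. Hoenicke J, Majumdar R, Podelski A. Thread modularity at many levels: a pearl in compositional verification. In: Proceedings of POPL, 2017.
9. Schüssele F, Zumkeller M, Lagunes-Rochin M, Klumpp D. The ghosts of empires: extracting modularity from interleaving-based proofs. arXiv:2511.20369, 2025.
10. Schwarz M, Ang Z, Mathur U. Validating concurrent correctness witnesses with ghosts by thread-modular abstract interpretation. arXiv:2611.23792, 2026.
11. Yao A C. Should tables be sorted? J ACM, 1981, 28: 615–628.
12. Naor M, Stockmeyer L. What can be computed locally? SIAM J Comput, 1995, 24: 1259–1277.
13. Klin B, Kopczyński E, Ochremiak J, Toruńczyk S. Locally finite constraint satisfaction problems. In: Proceedings of LICS, 2015.
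14. Erdős P, Hajnal A. On chromatic number of infinite graphs. In: Theory of Graphs (Tihany, 1966), 1968. 83–98.
15. Harner C C, Entringer R C. Arc colorings of digraphs. J Combin Theory Ser B, 1972, 13: 219–225.
16. Avart C, Kay B, Reiher C, Rödl V. The chromatic number of finite type-graphs. arXiv:1603.05134, 2016.
17. Graham R L, Rothschild B L, Spencer J H. Ramsey Theory. 2nd ed. Wiley, 1990.
18. Erdős P, Rado R. Combinatorial theorems on classifications of subsets of a given set. Proc London Math Soc (3), 1952, 2: 417–439.
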